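# The Limits of Causal Coarsening

Claude

*Autonomous unpublished manuscript*

## Abstract

People decide which details to ignore mostly by watching the world, and they rely on those decisions when they act. Neural causal abstractions (Xia and Bareinboim 2024) justify ignoring a detail through the abstract invariance condition (AIC), an assumption on unobserved mechanisms. Its authors proposed an observational substitute, the conditional AIC, and conjectured that it almost always implies invariance under interventions. In this paper, we study how far this substitution can go. It is valid for the whole interventional layer exactly when no arrow of the diagram lies inside a c-component. For a single effect, even identifiability is not enough: we construct four-variable data that satisfy the conditional AIC exactly and force two merged treatments to have opposite effects. Finally, we introduce *knots*, a generalization of hedges, and prove a dichotomy for all c-factors and a larger class of queries. Without a knot, an error $\varepsilon$ in the conditional AIC causes causal error at most $n^2\varepsilon$ on $n$ variables. With a knot, it can cause error $1-\varepsilon$.

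## 1 Introduction

Every useful description of the world leaves something out. A pharmacologist records the dose of a drug but not its batch, and a farmer records rainfall but not individual drops. Such omissions are usually defended by noting that the missing detail predicts nothing of interest. A decision maker needs a stronger guarantee, namely that *setting* the detail changes nothing of interest.

The theory of causal abstractions makes this guarantee precise. Xia and Bareinboim (2024), henceforth XB, group low-level variables into clusters and compress each cluster with a map $\tau$. Their algorithm NeuralAbstractID fits a neural causal model to the compressed data under a cluster diagram (C-DAG) and reads causal effects from it. Its soundness rests on the AIC, which says that no mechanism responds differently, at the high level, to two merged values. Observational data cannot verify this assumption.

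XB (App. D.2) therefore define two relaxations. The *conditional* AIC asks that merged values give the same predictions, and the *interventional* AIC asks that they have the same effects. XB expect the first to imply the second almost always, by an extension of the Causal Coarsening Theorem of Chalupka, Perona, and Eberhardt (2015). They also suggest restricting the conditions to parent–child queries. App. B discusses this and later work.

As an example, suppose an analyst encodes patient histories, prescriptions, drug formulations, and outcomes. She confirms that, whichever of these variables are observed, the discarded details do not help to predict any of the codes. Her diagram also says that the effect of formulation on outcome is identifiable. May she compute it from the codes? We show that she can be wrong by nearly the largest possible amount, and that the diagram tells her when she is at risk.

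The paper makes three contributions. In Sec. 2, we characterize the diagrams on which the conditional AIC implies the interventional AIC. In Sec. 3, we show that the implication fails even for an identifiable effect, where no assumption about hidden parameters can repair it. In Sec. 4, we prove the main result, a polynomial-time graphical criterion for when approximate conditional invariance controls an effect. It is complete for a class that includes every parent–child query in every C-DAG. The proofs appear in App. A.

### 1.1 Preliminaries

We treat each cluster as one variable with a finite domain. The set of clusters is $\mathbf V$, with $n=|\mathbf V|$, and $\mathcal G$ is their acyclic C-DAG. We write $\mathcal G[\mathbf C]$ for an induced subgraph. Its *c-components* are its connected components under bidirected edges. Ancestors $An(\cdot)$ and descendants are taken in $\mathcal G$ unless stated otherwise, and include the variable itself unless called *proper*. Let $\partial\mathbf D=Pa(\mathbf D)\setminus\mathbf D$.

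A structural causal model (SCM) is *compatible* with $\mathcal G$ if each mechanism reads only its parents in $\mathcal G$ and some exogenous variables, the exogenous variables are independent, and two clusters share one only if a bidirected edge joins them. It is *positive* if $P(\mathbf v)>0$ for all $\mathbf v$.

A constructive abstraction function $\tau$ consists of one surjection $\tau_V$ per cluster. We write $\mathbf H=\tau(\mathbf V)$, and $\mathbf x\sim\mathbf x'$ if $\tau(\mathbf x)=\tau(\mathbf x')$. A *model on $\mathcal G$* is a positive compatible SCM together with such a $\tau$. An SCM $\mathcal M_H$ over $\mathbf H$ is *$\mathcal L_2$-$\tau$ consistent* with a model if $P^{\mathcal M_H}(\mathbf H\mid do(\tau(\mathbf x)))=P(\mathbf H\mid do(\mathbf x))$ for all $\mathbf X\subseteq\mathbf V$ and all $\mathbf x$. Total variation distance is denoted by $d$.

**Definition 1 (Relaxed Invariance Conditions).** A model satisfies the *$\varepsilon$-conditional AIC* if, for all $\mathbf X\subseteq\mathbf V$ and $\mathbf x\sim\mathbf x'$,
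$$d\big(P(\mathbf H\mid\mathbf x),\,P(\mathbf H\mid\mathbf x')\big)\le\varepsilon .$$
The case $\varepsilon=0$ is XB's *conditional AIC*. The model satisfies XB's *interventional AIC* if $P(\mathbf H\mid do(\mathbf x))=P(\mathbf H\mid do(\mathbf x'))$ for all such pairs. ∎

Our examples may leave some edges of $\mathcal G$ unused. To use them all, append an independent positive SCM with diagram $\mathcal G$ and let $\tau$ retain its values.

## 2 Coarsening the Interventional Layer

We begin with the strongest guarantee one could hope for, in which the conditional AIC replaces the AIC for all interventions at once.

**Theorem 1 (Layer 2 Coarsening).** The following are equivalent for a C-DAG $\mathcal G$.

1. No arrow of $\mathcal G$ has both endpoints in the same c-component.
2. Every model on $\mathcal G$ that satisfies the conditional AIC has an $\mathcal L_2$-$\tau$ consistent SCM compatible with $\mathcal G$.
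3. Every model on $\mathcal G$ that satisfies the conditional AIC satisfies the interventional AIC.
4. Every model on $\mathcal G$ that satisfies both conditions has an $\mathcal L_2$-$\tau$ consistent SCM, with any diagram. ∎

In words, on the diagrams of item 1, a property of the observational distribution certifies a Layer 2 abstraction. On every other diagram, even the two relaxations together do not guarantee that a high-level SCM exists. Invariance of each query therefore does not ensure a jointly consistent SCM, contrary to an informal remark in XB (App. D.2).

**Example 1.** XB's experiments use the C-DAG $D\to Z\to B$ with $D\leftrightarrow B$, and the C-DAG $C\to I\leftarrow D$ with $C\leftrightarrow D$. Both satisfy item 1. ∎

## 3 Coarsening Identifiable Effects

The counterexamples behind Thm. 1 involve effects that are not identifiable. One might dismiss them as unlucky choices of hidden parameters, on queries that the identification step is meant to reject. To test this objection, let $\mathcal G_k$ be the diagram
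$$W\to Z_1\to\dots\to Z_k\to X\to Y,\qquad W\leftrightarrow X,\qquad W\leftrightarrow Y .$$
The diagram $\mathcal G_1$ is the napkin (Pearl and Mackenzie 2018). For all $k\ge1$, the effect of $X$ on $Y$ is identified by
$$P(y\mid do(x))=\frac{\sum_w P(w)P(x,y\mid w,z_k)}{\sum_w P(w)P(x\mid w,z_k)} .\tag{1}$$

**Theorem 2 (Identifiable Counterexample).** For every $\delta>0$ there is a model on $\mathcal G_1$ that satisfies the conditional AIC, has a binary outcome $Y$ retained by $\tau$, and has values $x\sim x'$ with
$$P(Y=1\mid do(x))\ge1-\delta,\qquad P(Y=1\mid do(x'))\le\delta .$$
Every compatible SCM with the same observational distribution obeys these inequalities. On the first query, NeuralAbstractID reports success and returns a value of at most $\delta$. ∎

In words, the data show that $x$ and $x'$ are interchangeable for prediction, and the same data show that they have opposite effects.

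This also limits what an "almost always" theorem could say. Unequal effects remain unequal under small perturbations. Hence, among the models on these domains that satisfy the conditional AIC, the counterexamples contain a nonempty relatively open set. They have positive probability under every prior with full support on that class. Given the distribution in Thm. 2, they have probability one.

Surprisingly, one more mediator restores the implication.

**Proposition 1 (Long Napkins).** Let $k\ge2$. In every model on $\mathcal G_k$ that satisfies the conditional AIC, $P(\tau(Y)\mid do(x))$ depends only on $\tau(x)$. ∎

The proof expresses the effect through the stationary distribution of a Markov chain. That chain may mix arbitrarily slowly, and the next section shows that the guarantee is lost under arbitrarily small errors.

## 4 Coarsening under Approximate Invariance

A learned representation will satisfy the conditional AIC only up to some tolerance. We therefore ask when a small tolerance bounds the *causal gap*
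$$\Delta=\max_{\mathbf x\sim\mathbf x'}\ d\big(P(\tau(\mathbf Y)\mid do(\mathbf x)),\,P(\tau(\mathbf Y)\mid do(\mathbf x'))\big)$$
of a query with disjoint $\mathbf X$ and $\mathbf Y$. Every high-level answer has error at least $\Delta/2$ for some $\mathbf x$.

### 4.1 Knots

Causal effects are assembled from the c-factors $Q[\mathbf D]=P(\mathbf d\mid do(\mathbf v\setminus\mathbf d))$. The following structure decides whether a c-factor can be coarsened.

**Definition 2 (Knot).** Let $\mathcal G[\mathbf D]$ be a single c-component. A nonempty set $\mathbf R\subseteq\mathbf V$, which may meet $\mathbf D$, is a *knot for $\mathbf D$* if

- **(K1)** $\mathcal G[\mathbf R\cup\mathbf D]$ is a single c-component; and
- **(K2)** every $W\in\mathbf R$ lies in $\partial\mathbf D$, or has a child in $\mathbf R$, or has a proper descendant in its own c-component of $\mathcal G[\mathbf R]$. ∎

If $\mathbf R$ avoids $\mathbf D$ and the third alternative is never needed, a knot gives a hedge, the obstruction to identification (Shpitser and Pearl 2006). The third alternative allows a directed path to leave $\mathbf R$, provided it returns to the c-component where it began. Knots can be found by deletion.

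> **Algorithm 1: FindKnot$(\mathcal G,\mathbf D)$.** Set $\mathbf R\gets\mathbf V$. Apply the following steps in any order until neither applies, then return $\mathbf R$.
>
> - **Clamp.** Delete a c-component of $\mathcal G[\mathbf R]$ that is disjoint from $\mathbf D$ and has no bidirected edge to $\mathbf D$.
> - **Draw.** Delete a variable of $\mathbf R$ that meets none of the alternatives in (K2).

**Proposition 2 (Correctness of FindKnot).** Alg. 1 returns the largest knot for $\mathbf D$, or $\emptyset$ if there is none. In the latter case, all of $\partial\mathbf D$ is clamped, and $Q[\mathbf D]$ is the law of $\mathbf D$ in the following process. Fix $\partial\mathbf D$ at its intervened values and the other clamped variables at arbitrary values. Then generate the drawn variables in reverse order of deletion, each from its observational conditional given a set of already assigned variables determined by the run. ∎

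**Example 2.** In every $\mathcal G_k$, the set $\{W,X\}$ is a knot for $\{Y\}$. Now consider two crossed napkins, with $W_i\to Z_i\to X_i\to Y$ and $W_i\leftrightarrow Y$ for $i=1,2$, and with $W_1\leftrightarrow X_2$ and $W_2\leftrightarrow X_1$. Alg. 1 draws $Y$, clamps the $Z_i$, draws the $W_i$, and clamps the $X_i$. There is no knot, and
$$P(y\mid do(x_1,x_2))=\sum_{w_1,w_2}P(w_1\mid x_2,z_2)\,P(w_2\mid x_1,z_1)\,P(y\mid \mathbf w,\mathbf z,\mathbf x).$$
Thus it matters where the directed paths return. ∎

### 4.2 The Dichotomy

**Definition 3 (Separated Query).** Let $\mathbf S$ be the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$. The query $P(\mathbf y\mid do(\mathbf x))$ is *separated* if the c-components of $\mathcal G[\mathbf S]$ can be numbered $\mathbf D_1,\dots,\mathbf D_m$ so that every arrow between two of them points to the higher index and joins different c-components of $\mathcal G$. ∎

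Every query with $m=1$ is separated. This covers every c-factor of a c-connected set and every parent–child query $P(v\mid do(\mathbf{pa}_V))$, in any diagram. All queries in Markovian diagrams are separated, as is the front-door query.

**Theorem 3 (Knot Dichotomy).** For every C-DAG $\mathcal G$ and separated query, the following hold.

1. If no $\mathbf D_i$ has a knot, every model on $\mathcal G$ that satisfies the $\varepsilon$-conditional AIC has $\Delta\le mn\varepsilon$. Moreover, every SCM $\mathcal M_H$ that is compatible with $\mathcal G$ and induces $P(\mathbf H)$ satisfies, for all $\mathbf x$,
$$d\big(P^{\mathcal M_H}(\tau(\mathbf Y)\mid do(\tau(\mathbf x))),\,P(\tau(\mathbf Y)\mid do(\mathbf x))\big)\le mn\varepsilon .$$
2. If some $\mathbf D_i$ has a knot, then for every $\varepsilon>0$ there is a model on $\mathcal G$, with $O(n)$ bits per cluster, that satisfies the $\varepsilon$-conditional AIC and has $\Delta\ge1-\varepsilon$. ∎

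In words, there is no intermediate behavior. Without a knot, any compatible neural model that fits the compressed data is approximately right, whatever the domain sizes and however small the probabilities. With a knot, no positive tolerance gives a nontrivial bound on the gap. This decides the approximate form of XB's parent–child proposal.

**Corollary 1 (Parent–Child Coarsening).** On $\mathcal G$, the $\varepsilon$-conditional AIC bounds the gaps of all parent–child queries by a quantity that vanishes with $\varepsilon$ if and only if no singleton has a knot. ∎

## 5 Conclusions

We asked how far the AIC can be replaced by a condition on observational data. The answers are summarized below.

| Sec. | Assumption | Target | Result |
|---|---|---|---|
| 2 | Conditional AIC | All of Layer 2 | Valid iff no arrow lies inside a c-component |
| 3 | Conditional AIC | The identifiable effect in $\mathcal G_k$ | Gap near 1 for $k=1$; no gap for $k\ge2$ |
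| 4 | $\varepsilon$-conditional AIC | A separated query | Gap at most $mn\varepsilon$ without a knot; $1-\varepsilon$ with one |

Two questions remain open. The first is a criterion for individual queries at exactly $\varepsilon=0$, which by Prop. 1 must differ from the knot criterion. The second is a criterion for queries that are not separated, where a knot can be harmless. For instance, the effect of $Z_1$ on $Y$ in $\mathcal G_1$ is obtained by adjusting for $W$, although $\{Y\}$ has a knot.

## A Proofs

### A.1 C-Factors and Parity Models

**Fact 1 (Tian and Pearl 2002).** In a compatible SCM, let $Q[\mathbf C]=P(\mathbf c\mid do(\mathbf v\setminus\mathbf c))$ and $Q[\emptyset]=1$.

1. $Q[\mathbf C]$ depends only on the values of $\mathbf C\cup Pa(\mathbf C)$. It is the product of $Q[\mathbf K]$ over the c-components $\mathbf K$ of $\mathcal G[\mathbf C]$.
2. If $W\in\mathbf C$ has no child in $\mathbf C$, then $\sum_wQ[\mathbf C]=Q[\mathbf C\setminus W]$.
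3. If $\mathbf A$ is ancestral, meaning $An(\mathbf A)=\mathbf A$, then $Q[\mathbf A]=P(\mathbf a)$. ∎

Since $Q[\mathbf C](\mathbf v)\ge P(\mathbf v)$, positivity permits every division below.

**Lemma 1 (Coupling).** Suppose two processes each generate $\ell$ variables in sequence. Suppose that, whenever their histories agree at the high level, the laws of the next high-level value are within $\varepsilon$. Then the laws of the two high-level sequences are within $\ell\varepsilon$.

*Proof.* While the histories agree, couple the next high-level values optimally. Then draw any low-level values from their respective conditional laws. The first disagreement occurs at each step with probability at most $\varepsilon$. ∎

The negative parts of Thms. 1 and 3 share one construction. It adapts the parity models of Shpitser and Pearl (2006), using biased signs to link the components of a knot to $\mathbf D$.

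**The parity model.** Let $\mathbf R$ be a knot for $\mathbf D$, and let $\mathbf C_1,\dots,\mathbf C_k$ be the c-components of $\mathcal G[\mathbf R]$. Split $\mathbf R$ into three sets:

- $\mathbf F=\mathbf R\cap\partial\mathbf D$. For $W\in\mathbf F$, choose a child $c(W)\in\mathbf D$.
- $\mathbf E$, the variables of $\mathbf R\setminus\mathbf F$ with a child in $\mathbf R$. For $W\in\mathbf E$, choose such a child $c(W)$.
- $\mathbf B$, the rest. Each has a proper descendant in its own $\mathbf C_j$.

A topologically last variable of $\mathbf R$ must lie in $\mathbf F$, so $\mathbf F\ne\emptyset$.

All bits take values $\pm1$, and all exogenous signs are independent. Choose a bidirected spanning tree of each $\mathbf C_j$ and put a uniform sign on every tree edge. Let $\sigma_W$ be the product of the signs at $W$. Do the same for $\mathbf D$ with fresh signs, obtaining $\sigma'_V$. On each tree, the vector of these products is uniform among the vectors with product $1$.

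By (K1), for each $j\ge1$ we can choose $W_j\in\mathbf C_j$ and $V_j\in\mathbf D$ that are equal or joined by a bidirected edge. Let them share a sign $s_j$. Give some $V_0\in\mathbf D$ a private sign $s_0$. For $0\le j\le k$, the mean of $s_j$ is a parameter $\beta_j\in[0,1)$.

Each $W\in\mathbf R$ carries a bit $b_W$, and each $V\in\mathbf D$ carries a bit $y_V$. A cluster in both sets carries both bits. The mechanisms are
$$b_W=\sigma_W\prod_{j\ge1:\,W_j=W}s_j\prod_{W'\in\mathbf E:\,c(W')=W}b_{W'},\qquad y_V=\sigma'_V\prod_{j\ge0:\,V_j=V}s_j\prod_{W\in\mathbf F:\,c(W)=V}b_W .$$
The map $\tau$ *retains* all $y_V$ and the $b_W$ with $W\in\mathbf B$. It *discards* the other bits. A set subscript on $b$ or $y$ denotes a product over that set. Define
$$\chi_j=b_{\mathbf C_j}\prod_{W\in\mathbf E:\,c(W)\in\mathbf C_j}b_W .$$

**Lemma 2 (Distributions of the Parity Model).** The parity model is positive, with
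$$P(b,y)=2^{-|\mathbf R|-|\mathbf D|}\,(1+\beta_0\,y_{\mathbf D}b_{\mathbf B})\prod_{j=1}^k(1+\beta_j\chi_j).\tag{2}$$
Under any intervention on a set that contains $\mathbf F$ and avoids $\mathbf D$,
$$\mathbb E[y_{\mathbf D}]=b_{\mathbf F}\,\beta_0\beta_1\cdots\beta_k .\tag{3}$$

*Proof.* Multiplying the equations for $y_V$ gives $y_{\mathbf D}=s_0s_1\cdots s_k\,b_{\mathbf F}$, which proves Eq. 3.

Without intervention, put $e_W=b_W\prod_{W'\in\mathbf E:\,c(W')=W}b_{W'}$. By acyclicity, $b\mapsto e$ is a bijection. The restrictions of $e$ to the $\mathbf C_j$ are independent. Given $s_j$, the $j$th restriction is uniform subject to having product $\chi_j=s_j$. Hence $P(b)=2^{-|\mathbf R|}\prod_j(1+\beta_j\chi_j)$.

Each bit of $\mathbf E$ occurs twice in $\prod_j\chi_j$, so $s_1\cdots s_k=b_{\mathbf F}b_{\mathbf B}$. Given $b$ and $s_0$, the vector $y$ is therefore uniform subject to $y_{\mathbf D}=s_0b_{\mathbf B}$. Averaging over $s_0$ gives Eq. 2. ∎

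### A.2 Proofs of Sec. 2

*Proof of Thm. 1.* Item 2 immediately implies items 3 and 4.

**Item 1 implies item 2.** Fix a topological order. For $V$ in the c-component $\mathbf T$ of $\mathcal G$, let $\kappa_V=Q[\mathbf T_{\le V}]/Q[\mathbf T_{<V}]$. By Fact 1, this is the observational conditional of $V$ given its predecessors, and the only predecessors it involves are in $\mathbf T_{<V}\cup Pa(\mathbf T_{\le V})$. By the conditional AIC, the law of $\tau(V)$ under $\kappa_V$ is a kernel $\bar\kappa_V$ that depends only on high-level values.

Fix an intervention $\mathbf x$. Draw a value for every variable in order from $\kappa_V$, including the variables of $\mathbf X$. In $\kappa_V$, give the members of $\mathbf T$ their drawn values. Give each parent its value in $\mathbf x$ if it is in $\mathbf X$, and its drawn value otherwise. These instructions do not conflict, because $Pa(\mathbf T)\cap\mathbf T=\emptyset$.

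The joint law of the draws is $\prod_{\mathbf T}Q[\mathbf T]$, and the drawn values of $\mathbf X\cap\mathbf T$ occur only in the factor $Q[\mathbf T]$. Summing them out gives $\prod_{\mathbf T}Q[\mathbf T\setminus\mathbf X]=Q[\mathbf V\setminus\mathbf X]$. Thus the law of $\tau(\mathbf V\setminus\mathbf X)$ under $do(\mathbf x)$ is $\prod_V\bar\kappa_V$, summed over the drawn high-level values of $\mathbf X$.

Now choose a representative $\rho(h)$ of each high-level value of each cluster. As in XB's Alg. 1, define $\mathcal M_H$ by $f^H_V(\mathbf h,\mathbf u)=\tau_V(f_V(\rho(\mathbf h),\mathbf u))$. This SCM is compatible with $\mathcal G$. Since $\mathbf T$ contains no arrow, its c-factor $Q^H[\mathbf T]$ is the image under $\tau$ of $Q[\mathbf T]$ at representative parent values. This image is $\prod_{V\in\mathbf T}\bar\kappa_V$. By Fact 1, the sum in the previous paragraph equals $\prod_{\mathbf T}Q^H[\mathbf T\setminus\mathbf X]$, the interventional distribution of $\mathcal M_H$.

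**Item 3 implies item 1.** Suppose $X\to Y$ lies inside a c-component. Take a simple bidirected path from $X$ to $Y$, and let $\mathbf D$ be its vertices other than $X$. Then $\{X\}$ is a knot for $\mathbf D$, with $\mathbf B=\emptyset$. By Eq. 2, the retained bits of the parity model are independent of the discarded bit, so the conditional AIC holds. Take $\beta_0=\beta_1=1/2$. By Eq. 3, the interventional AIC fails at $X$.

**Item 4 implies item 1.** Use the same knot with $\beta_0=1/2$ and $\beta_1=0$. Take two independent copies of the model, and add to $X$ an independent uniform retained bit $X_H$. The conditional AIC holds as before.

Only $X$ has discarded bits. Under any intervention that includes $X$, the remaining $y$-bits are jointly uniform, because $s_1$ is uniform. So the interventional AIC holds too.

Let $\mathcal E$ be the event that $y_{\mathbf D}=1$ in both copies. Then $P(\mathcal E,X_H=1)=\tfrac12(\tfrac34)^2=\tfrac9{32}$, while $P(\mathcal E\mid do(x))=\tfrac14$ for every $x$. In any SCM, setting a variable to the value it already has changes nothing, so $P(\mathcal E,X_H=1)\le P(\mathcal E\mid do(X_H=1))$. Hence no consistent SCM exists. ∎

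### A.3 Proofs of Sec. 3

To verify Eq. 1, note that Fact 1 gives $Q[\{W,X,Y\}]=P(w)P(x,y\mid w,z_k)$. Summing over $w$ gives $Q[X]\,Q[Y]$, and summing further over $y$ gives $Q[X]$.

*Proof of Thm. 2.* We first construct a small gap and then amplify it.

**The basic model.** Let $W=(h,t)$, $Z_1=z$, $X=(a,c)$, and $Y=y$, where all six coordinates are signs. The map $\tau$ retains only $h$ and $y$.

- $W$ and $X$ share independent uniform signs $A_+,A_-,\sigma$, and $X\gets(A_z,\sigma z)$.
- $W$ and $Y$ share four independent signs $u_{a,c}$ with means $a/48$, and $Y\gets u_{a,c}$.
- $Z_1$ equals $t$ with probability $3/4$, using private noise.

The mechanism of $W$ can compute $Y_z=u_{A_z,\sigma z}$ for both values of $z$. These two values read different entries of $u$. Hence $(A_+,Y_+)$, $(A_-,Y_-)$, and $\sigma$ are mutually independent, and each pair has law $(1+ay/48)/4$. Define
$$q_z(h,t,a,y)=\frac1{16}\Big(1+\frac{hy}4\Big)\Big(1+\frac{ha(1-2tz)}{12}\Big).$$
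Its $(a,y)$-marginal is also $(1+ay/48)/4$, and its $(h,t)$-marginal is uniform. Furthermore, $q_z(w\mid a,y)\ge\frac14\cdot\frac34\cdot\frac34\cdot\frac{48}{49}>\frac18$. We may therefore let $W$ take the value $w$, using private noise, with probability
$$q_+(w\mid A_+,Y_+)+q_-(w\mid A_-,Y_-)-\tfrac14 .$$
Averaging over the pair indexed by $-z$ shows that $(W,A_z,Y_z)$ has law $q_z$, independently of $\sigma$. Since $(1+tz/2)(1-2tz)=-3tz/2$, the observational distribution is
$$P(h,t,z,a,c,y)=\frac1{64}\Big(1+\frac{hy}4\Big)\Big(1+\frac{tz}2-\frac{hatz}8\Big)>0 .$$
Two properties follow.

- **(i)** The law of $y$ given all other coordinates depends only on $h$.
- **(ii)** The pair $(h,y)$ is independent of $(z,a,c)$, as is seen by summing over $t$.

Property (i) gives the conditional AIC for conditioning sets that contain $W$. Property (ii) gives it for all other sets. Yet $y$ has mean $a/48$ under $do(a,c)$, and mean $0$ without intervention.

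**Amplification.** Take $N$ independent copies, and let the outcome cluster output only $Y=\mathbf 1[\frac1N\sum_iy_i>\frac1{96}]$. Retain $Y$ and the vector of $h$-bits. Positivity, (i), and (ii) persist, so the conditional AIC still holds exactly.

Let $x$ have all $a_i=1$ and let $x'$ have all $a_i=-1$. By the law of large numbers, $P(Y=1\mid do(x))\to1$, while $P(Y=1\mid do(x'))$ and $P(Y=1)$ tend to $0$. By Eq. 1, these effects are the same in every compatible SCM with this distribution.

Finally, the high-level data can be fitted using the edge $W\leftrightarrow Y$. Since $\tau(X)$ has only one value, every fitted model answers the query with $P(Y=1)$. The minimum and maximum in NeuralAbstractID thus agree, and they are at most $\delta$ for large $N$. ∎

*Proof of Prop. 1.* Fix $x$ and $z_2,\dots,z_k$, and define the distribution
$$\pi(w,z_1)\propto P(w)P(z_1\mid w)P(x\mid w,z_k).$$
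Here $z_k$ stays fixed as $z_1$ varies, because $k\ge2$. By Eq. 1, $P(y\mid do(x))=\sum_w\pi(w)P(y\mid w,z_k,x)$. By the conditional AIC, it suffices to show that the law of $\tau(W)$ under $\pi$ depends on $x$ only through $\tau(x)$.

The observational law $P(w,z_1,\dots,z_k,x)$ differs from $\pi$ only by factors that do not involve $w$. Hence
$$\pi(z_1\mid w)=P(z_1\mid w),\qquad\pi(w\mid z_1)=P(w\mid z_1,\dots,z_k,x).$$
By the conditional AIC, these kernels induce stochastic matrices from $\tau(W)$ to $\tau(Z_1)$ and back. The matrices are strictly positive and depend on $x$ only through $\tau(x)$. The law of $\tau(W)$ under $\pi$ is stationary for their product, which has exactly one stationary distribution. ∎

### A.4 Proofs of Sec. 4

*Proof of Prop. 2.* A nonempty output satisfies (K1) and (K2), since neither step applies. Conversely, suppose a knot $\mathbf R^*$ lies in the current $\mathbf R$. The alternatives in (K2) are preserved when the set grows, so no variable of $\mathbf R^*$ can be drawn. Every c-component of $\mathcal G[\mathbf R^*]$ meets $\mathbf D$ or has a bidirected edge to it, so none of its variables can be clamped. Thus the output contains every knot.

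Suppose the output is empty. Variables of $\partial\mathbf D$ cannot be drawn, so they are clamped. Variables of $\mathbf D$ cannot be clamped, so they are drawn.

**An invariant.** Throughout the run, each c-component $\mathbf K$ of $\mathcal G[\mathbf R]$ is also a c-component of $\mathcal G[An(\mathbf K)]$. This holds initially and is unaffected by clamping. Suppose $W$ is drawn from $\mathbf K$, and let $\mathbf K'$ be a c-component of $\mathcal G[\mathbf K\setminus W]$. Since $W$ has no proper descendant in $\mathbf K$, we have $An(\mathbf K')\subseteq An(\mathbf K)\setminus W$. The c-component of $\mathcal G[An(\mathbf K')]$ containing $\mathbf K'$ therefore lies in $\mathbf K\setminus W$, so it equals $\mathbf K'$.

**The kernels.** When $W$ is drawn from $\mathbf K$, it has no child in $\mathbf A=An(\mathbf K)$. The invariant and Fact 1 give
$$\kappa_W:=\frac{Q[\mathbf R]}{Q[\mathbf R\setminus W]}=\frac{Q[\mathbf K]}{Q[\mathbf K\setminus W]}=\frac{Q[\mathbf A]}{Q[\mathbf A\setminus W]}=P(w\mid\mathbf a\setminus w).$$
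The second ratio involves only $\mathbf K\cup Pa(\mathbf K)$. So $\kappa_W$ is the observational conditional of $W$ given the rest of that set. No variable drawn earlier in the run belongs to the set, because it had no child in $\mathbf R$ when it was deleted. Sampling from the $\kappa_W$ in reverse order is therefore well defined.

**The law of $\mathbf D$.** For each set $\mathbf R$ arising in the run, let $\pi_{\mathbf R}$ be the product of $\kappa_W$ over the variables of $\mathbf R$ that are eventually drawn. Define
$$I(\mathbf R)=\sum\pi_{\mathbf R}\,\frac{Q[\mathbf R\cup\mathbf D]}{Q[\mathbf R]},$$
where the sum is over the values of the eventually drawn variables in $\mathbf R\setminus\mathbf D$. Each step preserves $I$:

- If $\mathbf K$ is clamped, it is a c-component of both $\mathcal G[\mathbf R]$ and $\mathcal G[\mathbf R\cup\mathbf D]$. The factor $Q[\mathbf K]$ cancels.
- If $W\in\mathbf D$ is drawn, use $\pi_{\mathbf R}/Q[\mathbf R]=\pi_{\mathbf R\setminus W}/Q[\mathbf R\setminus W]$. The set $\mathbf R\cup\mathbf D$ does not change.
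- If $W\notin\mathbf D$ is drawn, it has no child in $\mathbf R\cup\mathbf D$. The same ratio does not involve $w$, and $\sum_wQ[\mathbf R\cup\mathbf D]=Q[(\mathbf R\setminus W)\cup\mathbf D]$.

The law of $\mathbf D$ in the process is thus $I(\mathbf V)=I(\emptyset)=Q[\mathbf D]$. ∎

For the lower bound, the parity model must be made to satisfy the conditional AIC approximately. We first show that it does so exactly on ancestral sets, and then extend this to all sets. Let $\mathbf r$ and $\mathbf a$ be its vectors of retained and discarded bits. Let $\mathbf r_{\mathbf A}$ and $\mathbf a_{\mathbf A}$ be the subvectors located in $\mathbf A$.

**Lemma 3 (Ancestral Invariance).** In the parity model, $P(\mathbf r\mid\mathbf r_{\mathbf A},\mathbf a_{\mathbf A})=P(\mathbf r\mid\mathbf r_{\mathbf A})$ for every ancestral set $\mathbf A$.

*Proof.* Expand the last product in Eq. 2 into multiples of the monomials $\chi_J=\prod_{j\in J}\chi_j$. Sum over the discarded bits outside $\mathbf A$. A monomial vanishes if one of these bits occurs in it exactly once.

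Suppose a surviving $\chi_J$ contains a retained bit $b_W$. Then $W\in\mathbf C_J:=\bigcup_{j\in J}\mathbf C_j$. Let $W^*$ be a topologically last descendant of $W$ in $\mathbf C_J$. It has no proper descendant in $\mathbf C_J$. Hence $W^*\notin\mathbf B$, and if $W^*\in\mathbf E$, then $c(W^*)\notin\mathbf C_J$. So $b_{W^*}$ is discarded and occurs exactly once in $\chi_J$. Survival forces $W^*\in\mathbf A$, and therefore $W\in\mathbf A$.

It follows that $P(\mathbf r,\mathbf a_{\mathbf A})$ is the product of $1+\beta_0y_{\mathbf D}b_{\mathbf B}$, which is a function of $\mathbf r$, and a function of $(\mathbf r_{\mathbf A},\mathbf a_{\mathbf A})$. This factorization is the claimed independence. ∎

**Lemma 4 (Broadcasting).** For each retained bit of the parity model, choose a tree of arrows that is rooted at its cluster and spans all descendants of that cluster. Number the edges of all these trees $i=1,2,\dots$, with no number used twice. Give each non-root vertex of each tree a new retained bit. This bit copies the version at its tree parent, with an independent flip of probability $\eta^{2^i}$ on edge $i$. For every $\varepsilon>0$, the resulting model is positive and satisfies the $\varepsilon$-conditional AIC once $\eta>0$ is small enough.

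*Proof.* Let $\xi$ be the set of flipped edges. It is independent of $(\mathbf r,\mathbf a)$, and the new high-level state $\mathbf H$ is in bijection with $(\mathbf r,\xi)$. This gives positivity. As $\eta\to0$, we have $P(\xi)=(1+o(1))\,\eta^{\lambda(\xi)}$, where $\lambda(\xi)=\sum_{i\in\xi}2^i$ is injective.

Fix $\mathbf W\subseteq\mathbf V$ and a value $\mathbf w=(\mathbf h_{\mathbf W},\mathbf a_{\mathbf W})$. Then
$$P(\mathbf r,\xi\mid\mathbf w)\propto P(\mathbf r,\mathbf a_{\mathbf W})\,P(\xi)\,\mathbf 1[(\mathbf r,\xi)\text{ produces }\mathbf h_{\mathbf W}].$$
Among the sets $\xi$ that produce $\mathbf h_{\mathbf W}$ together with some $\mathbf r$, let $\xi^*$ be the unique minimizer of $\lambda$. The first factor is positive and does not depend on $\eta$, so the posterior concentrates on $\xi^*$.

Let $\mathbf A=An(\mathbf W)$. An original retained bit has a version in $\mathbf W$ exactly when it is located in $\mathbf A$. Given $\xi^*$, producing $\mathbf h_{\mathbf W}$ is therefore equivalent to $\mathbf r_{\mathbf A}=\mathbf r^*_{\mathbf A}$ for one particular vector $\mathbf r^*_{\mathbf A}$. The posterior of $\mathbf r$ converges to $P(\mathbf r\mid\mathbf r^*_{\mathbf A},\mathbf a_{\mathbf W})$, which equals $P(\mathbf r\mid\mathbf r^*_{\mathbf A})$ by Lem. 3.

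Both $\xi^*$ and $\mathbf r^*_{\mathbf A}$ depend only on $\mathbf h_{\mathbf W}$. So $P(\mathbf H\mid\mathbf w)$ and $P(\mathbf H\mid\mathbf w')$ have the same limit whenever $\mathbf w\sim\mathbf w'$. There are finitely many such pairs, and the lemma follows. ∎

*Proof of Thm. 3.* Note that $\partial\mathbf S\subseteq\mathbf X$. By Fact 1, the law of $\mathbf S$ under $do(\mathbf x)$ is $\prod_iQ[\mathbf D_i]$.

**Part 1.** Separation gives $\partial\mathbf D_i\subseteq\mathbf X\cup\mathbf D_1\cup\dots\cup\mathbf D_{i-1}$. We can thus sample $\mathbf S$ by running the processes of Prop. 2 for $\mathbf D_1,\dots,\mathbf D_m$ in turn. Each run uses its own copies of the auxiliary variables, and the arbitrary clamped values are fixed once. In total there are at most $mn$ draws, all from observational conditionals. Lem. 1, applied to the inputs $\mathbf x\sim\mathbf x'$, gives $\Delta\le mn\varepsilon$.

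Now run the same processes on $P(\mathbf H)$, with the images under $\tau$ of the inputs and clamped values. By Prop. 2, applied to the positive SCM $\mathcal M_H$, this samples the interventional distribution of $\mathcal M_H$. Each conditional $P(\tau(V)\mid\tau(\mathbf w))$ is an average of $P(\tau(V)\mid\mathbf w')$ over $\mathbf w'\sim\mathbf w$. It is therefore within $\varepsilon$ of $P(\tau(V)\mid\mathbf w)$. Lem. 1 gives the second bound.

**Part 2.** Let $\mathbf R$ be a knot for $\mathbf D=\mathbf D_i$. Each variable of $\mathbf F$ is a parent of $\mathbf D$, lies outside $\mathbf D$, and belongs to the same c-component of $\mathcal G$ as $\mathbf D$. By separation it cannot lie in $\mathbf S$, so $\mathbf F\subseteq\mathbf X$.

Build the parity model with $\beta:=\beta_0\cdots\beta_k>1-\varepsilon$, and apply Lem. 4. For each $V\in\mathbf D$, choose the tree of $y_V$ to contain a directed path inside $\mathbf S$ from $V$ to $\mathbf Y$. This is possible because any directed path from the root extends to a spanning tree of its descendants. There are at most $2n$ trees, so each cluster has $O(n)$ bits.

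Let $\hat y$ be the product of the versions of the $y_V$ at the ends of these paths. It is a function of $\tau(\mathbf Y)$. Under $do(\mathbf x)$, it equals $y_{\mathbf D}$ with probability tending to $1$ as $\eta\to0$. By Eq. 3, its mean tends to $\beta\,b_{\mathbf F}$.

Let $\mathbf x'$ differ from $\mathbf x$ only in one discarded bit $b_W$ with $W\in\mathbf F$. Then $\mathbf x\sim\mathbf x'$, and the two limiting means are $\beta$ and $-\beta$ in some order. Hence $\Delta\ge\beta-o(1)$. For small $\eta$, both $\Delta\ge1-\varepsilon$ and the $\varepsilon$-conditional AIC hold. ∎

*Proof of Corol. 1.* Apply Thm. 3 to each $V$, with $\mathbf X=Pa(V)$ and $\mathbf Y=\mathbf S=\{V\}$. ∎

## B Background on Causal Coarsening

Rubenstein et al. (2017) and Beckers and Halpern (2019) define when one causal model abstracts another. XB make these notions specific to each layer of the causal hierarchy and show that, up to counterfactual equivalence, the AIC characterizes the existence of a Layer 3 abstraction. Xia and Bareinboim (2025) accommodate AIC violations by reading a high-level intervention as a particular randomized low-level one. We keep the original requirement that all implementations of an intervention agree, and ask when observations certify it.

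The closest earlier results are the coarsening theorems of Chalupka, Perona, and Eberhardt (2015, 2016). They concern one cause and one effect with hidden confounding, where the effect is not identifiable. The 2015 paper already gives counterexamples and classifies them as a set of measure zero. The openness observation in Sec. 3 is relative to the models that satisfy the conditional AIC, and it makes no claim about Lebesgue measure on the space of all SCMs. To our knowledge, earlier work gives neither a counterexample with an identifiable effect nor a graphical criterion for the conditional AIC.

Our tools have several sources. Alg. 1 restricts the c-factor operations of Tian and Pearl (2002) so that every step is an observational conditional. Sequential adjustment (Pearl and Robins 1995) is the classical formula of that kind. Rahman, Jordan, and Kocaoglu (2024) sample all identifiable effects using conditional generators, some of which are trained on generated interventional data. Thm. 2 shows that sampling of this more general kind need not preserve invariance. Prop. 1 combines Gibbs sampling (Geman and Geman 1984) with lumpability (Kemeny and Snell 1960).

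Finally, Schulman and Srivastava (2016) and Bellot (2026) study the sensitivity of identified effects to perturbations of the observational distribution. In Thms. 2 and 3 that distribution is known exactly, and the error comes from merging values.
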